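# Continuous Online Learning with Functional Feedback: Tight Bounds for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Online Learning (COL) solves a monotone equilibrium problem by presenting it to a learner as a sequence of convex losses. We ask how much the learner gains by seeing each loss in full instead of one gradient. With this functional feedback, convex minimization takes one round and bilinear games take $O(1/\epsilon)$ rounds. We show that for general Lipschitz convex–concave games the gain is only a constant factor. On the Euclidean ball in dimension $d\ge4$, a deterministic learner needs $\Theta(d\log(1+1/(d\epsilon^2)))$ rounds under either kind of feedback. In high dimension, the minimax static and dynamic regrets with functional feedback are both $\Theta(\sqrt N)$. The optimal residual is $\Theta(\min\{G/\sqrt N,\beta/N\})$, where $G$ is the Lipschitz constant and $\beta$ is the regularity constant of COL. The lower bounds come from a construction that turns an increasing chain of convex functions into a zero-sum game whose losses conceal the middle of the chain. We extend them to other norms, strongly convex losses, and randomized learners.

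## 1 INTRODUCTION

Online learning is a standard way to compute equilibria. In round $n$, a learner chooses $x_n$ from a compact convex set $\mathcal X$, suffers a convex loss $l_n$, and receives some information about it. Its performance is measured by the static and dynamic regrets

$$
\mathrm{Regret}^s_N=\sum_{n=1}^N l_n(x_n)-\min_{y\in\mathcal X}\sum_{n=1}^N l_n(y),\qquad
\mathrm{Regret}^d_N=\sum_{n=1}^N\Big(l_n(x_n)-\min_{y\in\mathcal X}l_n(y)\Big).
$$

Cheng, Lee, Goldberg and Boots (2020) introduced Continuous Online Learning (COL), in which all losses come from one unknown bifunction: $l_n=\Phi(x_n,\cdot)$. They showed that small static regret in COL solves the equilibrium problem (EP) of a monotone $\Phi$. For Lipschitz zero-sum games, their reduction and online gradient descent give a residual of order $1/\sqrt N$.

Their framework allows two kinds of feedback. Under *first-order feedback* the learner receives $\nabla l_n(x_n)$. Under *functional feedback* it receives the entire function $l_n$. Classical lower bounds show that $1/\sqrt N$ is optimal in the first case. They say nothing about the second, because their hard instances are solved as soon as one loss is seen in full. In this paper we determine what functional feedback is worth.

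### 1.1 Definition of the Problem

We work with skew-symmetric bifunctions. These are monotone, so our lower bounds apply to monotone EPs as well.

**Definition 1.** A *game* on a convex set $\mathcal X$ is a continuously differentiable $\Phi:\mathcal X\times\mathcal X\to\mathbb R$ such that $\Phi(x,y)=-\Phi(y,x)$ and each $\Phi(x,\cdot)$ is convex. It is *$G$-Lipschitz* if each $\Phi(x,\cdot)$ is $G$-Lipschitz. It is *$\beta$-regular* if $x\mapsto\nabla_y\Phi(x,y)$ is $\beta$-Lipschitz for every $y$.

We call $\Phi(x,\cdot)$ the *slice* at $x$. By skew-symmetry, a $G$-Lipschitz game is concave and $G$-Lipschitz in its first argument. Nearby decisions therefore have uniformly close slices. Our $\beta$-regularity is $(0,\beta)$-regularity in the terminology of Cheng et al.

### 1.2 Examples

Minimizing a convex function $f$ corresponds to $\Phi(x,y)=f(y)-f(x)$. Here a single slice reveals the solution, whereas order $1/\epsilon^2$ gradients may be needed.

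A convex–concave problem $\min_u\max_v\phi(u,v)$ corresponds to

$$\Phi((u,v),(u',v'))=\phi(u',v)-\phi(u,v').$$

Functional feedback then tells each player the payoff of every action against the other player's last action. This is the full-information model of repeated games. It is enough to run best-response dynamics, fictitious play, exact proximal steps for each player, and the double oracle method (Adam et al., 2021). We place no limit on computation, so all of these methods are covered.

### 1.3 Main Results

On a high-dimensional unit ball, we show that the optimal residual after $N$ rounds of functional feedback is

$$\Theta\big(\min\{G/\sqrt N,\ \beta/N\}\big).$$

Functional feedback therefore improves on gradients exactly when $\beta\ll G\sqrt N$. Without a bound on $\beta$, both minimax regrets are $\Theta(G\sqrt N)$. In particular, static regret against a single zero-sum game is of the same order as against arbitrary Lipschitz convex losses.

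We then show that, for Lipschitz games, the two kinds of feedback are equivalent up to a constant factor in every dimension $d\ge4$ and at every small accuracy.

The lower bounds are our main contribution. The matching algorithms adapt known methods.

## 2 RELATED WORK

Nemirovski and Yudin (1983) proved lower bounds of order $1/\epsilon^2$ and $d\log(1/\epsilon)$ for nonsmooth convex minimization; see also Braun et al. (2017). These bounds require a *local* oracle, whose answer depends only on the function near the query. We use their ideas of selecting the most violated unused coordinate and recursing on a smaller box. We also use offsets followed by local smoothing, as in Guzmán and Nemirovski (2015). Our task is to make these devices work when the oracle returns a whole function.

One way to neutralize functional feedback is to make every loss affine, so that it encodes a single subgradient. Farina and Perdomo (2026) obtain deployment lower bounds for performative prediction in this way. That route is closed here. On the unit ball, a $G$-Lipschitz game with affine slices is $G$-regular, and so it is solved at rate $1/N$.

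Lower bounds for bilinearly coupled problems (Ouyang and Xu, 2021; Zhang et al., 2022) do tolerate nonlocal access, since a slice of a bilinear form is a matrix–vector product. For Lipschitz games they give order $1/\epsilon$ rounds. To our knowledge, this was the best lower bound available under functional feedback. It was also a plausible answer: for Lipschitz finite sums, proximal access to the components improves the dependence on $\epsilon$ from $1/\epsilon^2$ to $1/\epsilon$ (Woodworth and Srebro, 2016). Lower bounds for finite matrix games have been studied under best-response and matrix–vector oracles (Hazan and Koren, 2016; Hadiji et al., 2023).

Fast rates in games are known under smoothness assumptions (Nemirovski, 2004; Daskalakis et al., 2011; Rakhlin and Sridharan, 2013). These include logarithmic dynamic regret (Cai and Zheng, 2023). Our results show that full information cannot replace such assumptions.

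Our construction contains a copy of the classical game in which the larger number wins. Zhang and Sandholm (2024) use that game to slow down the double oracle method. Here it conceals information from every learner.

## 3 PRELIMINARIES

**Notation.** The norm is Euclidean unless stated otherwise, and $\mathbb B^d$ is its unit ball. We write $f\vee g$ for a pointwise maximum.

**Residuals.** The primal and dual residuals of a game coincide. We denote them by

$$\rho(x)=\max_{y\in\mathcal X}-\Phi(x,y)=\max_{y\in\mathcal X}\Phi(y,x)\ge0.$$

Since $\Phi(x,x)=0$, we have $\mathrm{Regret}^d_N=\sum_n\rho(x_n)$. For any probability vector $(\omega_n)$, concavity in the first argument gives

$$\rho\Big(\sum_n\omega_nx_n\Big)\le\max_{y\in\mathcal X}\ -\sum_n\omega_n\Phi(x_n,y).\tag{1}$$

This is the reduction of Cheng et al. for games. It implies that static regret is nonnegative.

**Learners and opponents.** After $N$ rounds, the learner may output any $\hat x\in\mathcal X$. In lower bounds we treat $\hat x$ as decision $N+1$.

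COL allows the opponent to define the bifunction as it is queried. The opponent must answer each decision at once, and all its answers must be slices of one game. Running such an opponent against a deterministic learner produces a fixed game on which the learner makes the same decisions. Section 7 treats randomized learners facing a game fixed in advance.

**Two inequalities.** One upper bound uses the following facts.

* A closed halfspace containing the centroid of a log-concave probability density has probability at least $1/e$ (Lovász and Vempala, 2007).
* A centered Gaussian vector $Z$ satisfies $\Pr(|Z_i|\le t_i\ \forall i)\ge\prod_i\Pr(|Z_i|\le t_i)$ (Šidák, 1967).

## 4 THE VALUE OF FUNCTIONAL FEEDBACK

We begin with high dimension. Let $\mathcal E_N(G,\beta)$ be the smallest residual $\rho(\hat x)$ that a deterministic learner can guarantee after $N$ rounds of functional feedback, over all $G$-Lipschitz, $\beta$-regular games on $\mathbb B^d$.

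**Theorem 1.** *For $G,\beta>0$, $N\ge2$ and $d\ge2N+4$,*

$$\frac1{1040}\min\Big\{\frac G{\sqrt N},\frac\beta N\Big\}\le\mathcal E_N(G,\beta)\le2\min\Big\{\frac G{\sqrt N},\frac\beta N\Big\}.$$

Under first-order feedback the optimal residual is $\Theta(G/\sqrt N)$ for every $\beta$, because $\beta=0$ already includes convex minimization. Functional feedback thus removes the difficulty of minimizing each loss, while the difficulty caused by the dependence of the loss on the decision remains.

In our hard games, one point beats every decision of the learner by the same margin. This gives a lower bound on regret.

**Corollary 1.** *Let $N\ge2$ and $d\ge2N+4$. For $G$-Lipschitz games on $\mathbb B^d$ with functional feedback, an opponent can force*

$$\mathrm{Regret}^d_N\ge\mathrm{Regret}^s_N\ge G\sqrt N/52,$$

*and a learner can guarantee $\mathrm{Regret}^d_N\le4G\sqrt N$.*

The lower bound carries over to two-player dynamics. Take $\phi(u,v)=\Phi(v,u)$. A round then reveals the slices at $u_n$ and $v_n$, and the sum of the players' regrets is at least the static regret of these $2N$ decisions. For $d\ge4N+4$ this sum can be forced to be $\Omega(G\sqrt N)$, even if the players share everything they observe.

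Next we allow the dimension to be small relative to the number of rounds.

**Theorem 2.** *Let $d\ge4$ and $0<\epsilon\le1/54$. The least number of rounds in which a deterministic learner can guarantee $\rho(\hat x)\le\epsilon$ on all $1$-Lipschitz games on $\mathbb B^d$ is*

$$\Theta\Big(d\log\Big(1+\frac1{d\epsilon^2}\Big)\Big).$$

*This holds, with absolute constants, under both functional and first-order feedback.*

The bound is $\Theta(1/\epsilon^2)$ for $d\ge1/\epsilon^2$ and $\Theta(d\log(1/\epsilon))$ for $\epsilon\le1/d$.

### 4.1 Matching Algorithms

**Proposition 1.** *Consider games on $\mathbb B^d$.*

1. *For $G$-Lipschitz games, functional feedback allows $\rho(x_n)\le2G/\sqrt n$ in every round.*
2. *For $\beta$-regular games with $\beta>0$, functional feedback allows $\rho(\hat x)\le2\beta/N$ after $N\ge2$ rounds.*
3. *For $1$-Lipschitz games, first-order feedback allows $\rho(\hat x)\le\epsilon$ after at most $1+\frac52d\log(1+16/(d\epsilon^2))$ rounds.*

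The first algorithm is smoothed fictitious play (Fudenberg and Levine, 1995), analyzed by a discrete form of the argument of Hofbauer and Sorin (2006). The second is the extragradient method for EPs (Flåm and Antipin, 1997), with the averaging analysis of Nemirovski (2004). The third is a center-of-gravity method with a Gaussian weight and an accuracy certificate (Nemirovski et al., 2010). Proofs for this section are in Appendix A.

## 5 LADDERS AS GAMES

To prove a lower bound, the opponent must commit to whole slices while leaving the solution undecided. Each slice also fixes a value in every later slice, since $\Phi(x,x_n)=-\Phi(x_n,x)$. The following construction keeps these commitments consistent with convexity and with the Lipschitz bound.

**Definition 2.** A *ladder* of height $h>0$ on a convex set $\Omega$ is a sequence of convex functions, called *rungs*, satisfying

$$\varphi_0\le\varphi_1\le\dots\le\varphi_K=\varphi_0+h\quad\text{on }\Omega.$$

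With $w_t=(\varphi_t-\varphi_{t-1})/h$ and $\bar\varphi_t=(\varphi_t+\varphi_{t-1})/2$, its bifunction is

$$\Psi(x,y)=\sum_{t=1}^Kw_t(x)\big(\bar\varphi_t(y)-\bar\varphi_t(x)\big).\tag{2}$$

**Proposition 2.** *Suppose the rungs are $G$-Lipschitz in some norm.*

1. *$\Psi$ is skew-symmetric, and each $\Psi(x,\cdot)$ is convex and $G$-Lipschitz.*
2. *If $\varphi_i(x)=\varphi_j(x)$ with $i<j$, then $\Psi(x,\cdot)$ does not depend on the rungs strictly between $\varphi_i$ and $\varphi_j$, or on their number.*
3. *If $\varphi_i(y)=\varphi_0(y)$, then $\Psi(x,y)\le\varphi_i(y)-\varphi_i(x)+h/2$ for every $x$.*

The weights $w_t(x)$ form a probability distribution. If $I_x$ and $I_y$ are independent draws from $w(x)$ and $w(y)$, then (2) can be rewritten as

$$\Psi(x,y)=\varphi_0(y)-\varphi_0(x)+\tfrac h2\,\mathbb E\,\mathrm{sign}(I_x-I_y).$$

Up to a separable term, each player names a random number and the larger number wins.

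Part 2 tells the opponent how to play. It builds the ladder from both ends and keeps one *gap* open in the middle. On receiving $x_n$, it adds rungs until the two rungs bounding the gap agree at $x_n$. The whole slice at $x_n$ is then determined, whatever is later put into the gap.

Part 3 converts the error of $x_n$ in minimizing a rung into a residual in the game, provided that this error exceeds half the height. The proof is in Appendix B.

## 6 A RESISTING OPPONENT

All of our deterministic lower bounds follow from one result. It allows decisions anywhere in space and uses the maximum norm, which makes it easy to transfer to other domains.

**Theorem 3.** *Let $k,L\ge1$ be integers. An opponent can answer any $kL$ successive decisions $x_i\in\mathbb R^{2k+2}$ with slices of one $C^\infty$ game $\Gamma$ on $\mathbb R^{2k+2}$ that has the following properties.*

1. *$\Gamma$ is $1$-Lipschitz in $\|\cdot\|_\infty$.*
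2. *Some $y\in[-1,1]^{2k+2}$ satisfies $\Gamma(x_i,y)\le-\frac1{26}2^{-32(L-1)}$ for all $i\le kL$.*
3. *If $L=1$, then $\Gamma$ is $10$-regular in the Euclidean norm.*

We describe the construction here and verify it in Appendix C. We have not optimized the constants.

### 6.1 One Scale

Divide the coordinates into $k+1$ blocks of two. Block $j$ carries the three linear *forms*

$$x^{(2j-1)},\qquad x^{(2j)},\qquad-x^{(2j-1)}-x^{(2j)},$$

which sum to zero. For a nonempty set $J$ of blocks, let $M_J\ge0$ be the maximum of their forms. Let $J_0$ be the set of all blocks, and put

$$M=M_{J_0},\qquad W=(M+1)\vee14,\qquad A_0=W-34,\qquad B_0=M+1,\qquad\tau_i=1-i/k.$$

In round $i\le k$, the opponent selects a form $c_i$, from a block in $J_{i-1}$, that attains $M_{J_{i-1}}(x_i)$. It removes that block to obtain $J_i$ and adds the rungs

$$A_i=A_{i-1}\vee(c_i+\tau_{i-1}),\qquad B_i=A_i\vee(M_{J_i}+\tau_i).\tag{3}$$

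The lower rung records the forms selected so far. The upper rung also covers those that may still be selected. The result is a ladder of height $34$:

$$W-34=A_0\le\dots\le A_k\le B_k\le\dots\le B_0\le W.\tag{4}$$

The rungs $A_i$ and $B_i$ agree near $x_i$, as Proposition 2(2) requires. We use three forms per block because one of them can equal $-22$ while the others are only $11$. This asymmetry makes the learner's error exceed half the height.

### 6.2 Many Scales

After $k$ rounds, every point of a small box $Q$ beats all decisions so far. We would like to repeat the construction inside $Q$ by placing a small copy of it in the gap.

The obstacle is that the upper rungs have nonzero slope on $Q$, which would overwhelm the small copy. We choose $Q$ so that they all have the *same* slope there, using the one block that was never selected. Two additional sloped rungs then cancel their contribution exactly. Each repetition lasts $k$ more rounds and reduces the margin by a factor independent of $k$.

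## 7 EXTENSIONS

Theorem 3 transfers to any decision set with a large cube as an affine image. This is the shattering condition behind first-order lower bounds for convex minimization (Sridharan, 2012). Proofs for this section are in Appendix D.

**Corollary 2.** *Equip $\mathcal X$ with any norm. Suppose that an affine map $\pi$ into $\mathbb R^m$, with $m\ge4$, satisfies $\|\pi x-\pi x'\|_\infty\le\|x-x'\|$ and $\pi(\mathcal X)\supseteq[-r,r]^m$. For $\epsilon\le r/27$, a deterministic learner with functional feedback needs at least $\frac m{185}\log_2(r/\epsilon)$ rounds to guarantee $\rho(\hat x)\le\epsilon$ on $1$-Lipschitz games.*

On a high-dimensional unit $\ell_p$ ball with its own norm, this gives $\Omega_p(\epsilon^{-\max\{2,p\}})$ for $1\le p<\infty$. On the cube it gives $\Omega(d\log(1/\epsilon))$.

Strong convexity does not create an advantage for functional feedback either.

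**Corollary 3.** *Let $0<\alpha\le G/2$, $N\ge2$ and $d\ge2N+4$. On $G$-Lipschitz games on $\mathbb B^d$ with $\alpha$-strongly convex slices, an opponent can force*

$$\rho(\hat x)=\Omega\big(\min\{G/\sqrt N,\ G^2/(\alpha N)\}\big)$$

*after $N$ rounds of functional feedback.*

These are the usual rates of averaged subgradient methods (see, e.g., Lacoste-Julien et al., 2012).

Finally, the dimension-free lower bound survives when the learner is randomized and the game is fixed beforehand.

**Theorem 4.** *For every $N\ge1$ there are a polytope $\mathcal X\subseteq\mathbb B^d$, with $d=768N^2$, and a distribution over $1$-Lipschitz games on $\mathcal X$ with the following property. For every randomized learner with functional feedback, with probability at least $1/2$ some $y\in\mathcal X$ satisfies*

$$\Phi(x_n,y)\le-\frac1{8\sqrt N}\quad\text{for all }n\le N.$$

*In particular, $\mathbb E[\mathrm{Regret}^d_N]\ge\mathbb E[\mathrm{Regret}^s_N]\ge\sqrt N/16$.*

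## 8 CONCLUSION

We have shown that Lipschitz zero-sum games are as hard to solve from whole losses as from single gradients. The reduction from these games to static regret is therefore optimal in high dimension, even for learners that see every loss in full. In that regime, the regularity constant of COL determines when functional feedback helps.

Two questions remain open. First, our tight dependence on dimension is proved for deterministic learners, or against an opponent that defines the game online. For randomized learners facing a fixed game, Theorem 4 needs quadratic dimension and a special domain. Second, we do not know the minimax dynamic regret when $N$ is much larger than $d$. The center-of-gravity method finds a good output quickly, but we have no useful bound on the residuals of the decisions it plays.

## References

Adam, L., Horčík, R., Kasl, T., and Kroupa, T. (2021). Double oracle algorithm for computing equilibria in continuous games. *AAAI*.

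Braun, G., Guzmán, C., and Pokutta, S. (2017). Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*.

Cai, Y. and Zheng, W. (2023). Doubly optimal no-regret learning in monotone games. *ICML*.

Cheng, C.-A., Lee, J., Goldberg, K., and Boots, B. (2020). Online learning with continuous variations: Dynamic regret and reductions. *AISTATS*. arXiv:1902.07286.

Daskalakis, C., Deckelbaum, A., and Kim, A. (2011). Near-optimal no-regret algorithms for zero-sum games. *SODA*.

Farina, G. and Perdomo, J. C. (2026). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

Flåm, S. D. and Antipin, A. S. (1997). Equilibrium programming using proximal-like algorithms. *Mathematical Programming*.

Fudenberg, D. and Levine, D. K. (1995). Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*.

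Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*.

Hadiji, H., Sachs, S., van Erven, T., and Koolen, W. M. (2023). Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games. arXiv:2304.12768.

Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Hofbauer, J. and Sorin, S. (2006). Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B*.

Lacoste-Julien, S., Schmidt, M., and Bach, F. (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.

Nemirovski, A. (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*.

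Nemirovski, A., Onn, S., and Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Ouyang, Y. and Xu, Y. (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*.

Rakhlin, A. and Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*.

Sridharan, K. (2012). *Learning from an Optimization Viewpoint*. PhD thesis, Toyota Technological Institute at Chicago.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

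Zhang, B. H. and Sandholm, T. (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*.

Zhang, J., Hong, M., and Zhang, S. (2022). On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*.

## A Complete Proofs of Section 4

### A.1 Proof of Proposition 1

**Part 1.** Let $x_1=0$ and $\mu_n=G\sqrt{n+1}$. After round $n$, compute

$$V_n=\max_{y\in\mathbb B^d}\Big\{-n\Phi(x_n,y)-\frac{\mu_n}2\|y\|^2\Big\}$$

and its maximizer $y_n$. Then play $x_{n+1}=(nx_n+y_n)/(n+1)$.

The maximand is $\mu_n$-strongly concave, $\Phi(\cdot,y)$ is concave, and $\Phi(y_n,y_n)=0$. Hence, for every $y$,

$$
\begin{aligned}
-(n+1)\Phi(x_{n+1},y)-\frac{\mu_{n+1}}2\|y\|^2
&\le-n\Phi(x_n,y)-\frac{\mu_n}2\|y\|^2-\Phi(y_n,y)\\
&\le V_n-\frac{\mu_n}2\|y-y_n\|^2+G\|y-y_n\|\\
&\le V_n+\frac G{2\sqrt{n+1}}.
\end{aligned}
$$

Also $V_1\le G^2/(2\mu_1)\le G/2$. Thus $V_n\le G\sqrt n$, and $n\rho(x_n)\le V_n+\mu_n/2\le2G\sqrt n$.

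**Part 2.** Start from $z=0$. One iteration plays $z$, then plays $v$, and replaces $z$ by $z^+$, where

$$v=\arg\min_{y\in\mathbb B^d}\Big\{\Phi(z,y)+\frac\beta2\|y-z\|^2\Big\},\qquad
z^+=\arg\min_{y\in\mathbb B^d}\Big\{\Phi(v,y)+\frac\beta2\|y-z\|^2\Big\}.$$

Strong convexity gives the first two inequalities below. The third holds because $\Phi(z,\cdot)-\Phi(v,\cdot)$ is $\beta\|z-v\|$-Lipschitz.

$$
\begin{aligned}
\Phi(v,z^+)-\Phi(v,y)&\le\tfrac\beta2\big(\|y-z\|^2-\|y-z^+\|^2-\|z^+-z\|^2\big),\\
\Phi(z,v)-\Phi(z,z^+)&\le\tfrac\beta2\big(\|z^+-z\|^2-\|z^+-v\|^2-\|v-z\|^2\big),\\
\Phi(z,z^+)-\Phi(z,v)-\Phi(v,z^+)&\le\beta\|v-z\|\,\|z^+-v\|.
\end{aligned}
$$

Adding them yields $-\Phi(v,y)\le\frac\beta2(\|y-z\|^2-\|y-z^+\|^2)$. Sum over $\lfloor N/2\rfloor$ iterations. By (1), the average of the points $v$ has residual at most $\beta/(2\lfloor N/2\rfloor)\le2\beta/N$.

**Part 3.** Write $\gamma_s$ for the Gaussian measure $\mathcal N(0,s^2I)$. Set

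$$t=\epsilon/4,\qquad u=1/(dt^2),\qquad s^2=t^2(1+u),\qquad T=1+\lfloor\tfrac52d\log(1+u)\rfloor.$$

Let $P_0=\mathbb R^d$. At step $n\le T$, let $z_n$ be the centroid of $\gamma_s$ restricted to $P_{n-1}$.

* If $\|z_n\|>1+\epsilon/2$, set $g_n=z_n/\|z_n\|$ without playing.
* Otherwise, play the projection $x_n$ of $z_n$ onto $\mathbb B^d$, and let $g_n$ be the gradient received. If $g_n=0$, then $\rho(x_n)=0$ and we stop.

Put $P_n=P_{n-1}\cap\{z:\langle g_n,z-z_n\rangle\le0\}$. The centroid inequality gives $\gamma_s(P_T)\le(1-1/e)^T$.

Suppose some $y\in\mathbb B^d$ has $\langle g_n,x_n-y\rangle>\epsilon$ at every played step. Then $\langle g_n,z_n-y\rangle>\epsilon/2$ at every step. Therefore $P_T\supseteq y+S$, where

$$S=\{z:|\langle g_n,z\rangle|\le\epsilon/2\text{ for all }n\le T\}.$$

We use in turn the symmetry of $S$, a pointwise comparison of Gaussian densities, and Šidák's inequality with $\|g_n\|\le1$:

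$$\gamma_s(y+S)\ge e^{-1/(2s^2)}\gamma_s(S)\ge e^{-1/(2s^2)}(t/s)^d\gamma_t(S)\ge e^{-1/(2s^2)}(1+u)^{-d/2}\,0.95^T.$$

Since $1/s^2=du/(1+u)\le d\log(1+u)$, we obtain $(1-1/e)^T\ge(1+u)^{-d}\,0.95^T$. This contradicts the choice of $T$, because $\log(0.95/(1-1/e))>2/5$.

Hence $\max_y\min_n\langle g_n,x_n-y\rangle\le\epsilon$, where $n$ ranges over the played steps. These include step 1, since $z_1=0$. The minimax theorem gives a probability vector $\omega$, determined by the observations, with

$$\max_{y\in\mathbb B^d}\sum_n\omega_n\langle g_n,x_n-y\rangle\le\epsilon.$$

Convexity gives $-\Phi(x_n,y)\le\langle g_n,x_n-y\rangle$. By (1), the output $\hat x=\sum_n\omega_nx_n$ has residual at most $\epsilon$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

The upper bounds follow from Proposition 1(1) and 1(2).

For the lower bounds, apply Theorem 3 with $k=N+1$ and $L=1$. Let $m=2N+4\le4N$, and let $\pi$ select the first $m$ coordinates. Pass each decision $x$ to that opponent as $\sqrt m\,\pi x$, and answer with the slices of

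$$\Phi(x,y)=\theta\,\Gamma(\sqrt m\,\pi x,\sqrt m\,\pi y).$$

This game is $\theta\sqrt m$-Lipschitz and $10\theta m$-regular. The image of $\mathbb B^d$ under $\sqrt m\,\pi$ contains $[-1,1]^m$. So some $y\in\mathbb B^d$ satisfies $\Phi(x_n,y)\le-\theta/26$ for all $n\le N+1$.

Taking $\theta=\min\{G/\sqrt m,\beta/(10m)\}$ proves Theorem 1. Taking $\theta=G/\sqrt m$ and summing over $n\le N$ proves Corollary 1. ∎

### A.3 Proof of Theorem 2

A slice determines its gradient. It therefore suffices to prove the upper bound for first-order feedback and the lower bound for functional feedback.

The upper bound follows from Proposition 1(3), using $\log(1+16a)\le16\log(1+a)$ and $d\log(1+1/(d\epsilon^2))\ge1$.

For the lower bound, let $m=\min\{d,\lfloor(27\epsilon)^{-2}\rfloor\}\ge4$. Apply Corollary 2, whose proof uses only Theorem 3, to the first $m$ coordinates with $r=m^{-1/2}$.

If $m=d$, the bound is $\frac d{370}\log_2(1/(d\epsilon^2))$, and $1/(d\epsilon^2)\ge27^2$. If $m<d$, the bound is $\Omega(\epsilon^{-2})$, and $\epsilon^{-2}\ge d\log(1+1/(d\epsilon^2))$. In both cases it has the claimed order. ∎

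## B Complete Proofs of Section 5

### B.1 Proof of Proposition 2

The weights $w_t(x)$ are nonnegative and sum to one. Up to a constant, $\Psi(x,\cdot)$ is therefore a convex combination of convex $G$-Lipschitz functions.

For skew-symmetry, put $u_t=\varphi_t(y)-\varphi_t(x)$. Then $w_t(x)-w_t(y)=-(u_t-u_{t-1})/h$ and $u_K=u_0$. Hence

$$\Psi(x,y)+\Psi(y,x)=-\frac1{2h}\sum_{t=1}^K(u_t-u_{t-1})(u_t+u_{t-1})=-\frac{u_K^2-u_0^2}{2h}=0.$$

For Part 2, the ordering of the rungs forces $w_t(x)=0$ for $i<t\le j$. The remaining terms of (2) involve no rung strictly between $\varphi_i$ and $\varphi_j$.

For Part 3, telescoping gives $\sum_tw_t(x)\bar\varphi_t(x)=\varphi_0(x)+h/2$. Thus

$$\Psi(x,y)=\sum_tw_t(x)\bar\varphi_t(y)-\varphi_0(x)-h/2.\tag{5}$$

By hypothesis, $\bar\varphi_t(y)=\varphi_i(y)$ for $t\le i$, and $\bar\varphi_t(y)\le\varphi_i(y)+h$ for $t>i$. The sum in (5) is therefore at most $\varphi_i(y)+\varphi_K(x)-\varphi_i(x)$. Substituting $\varphi_K=\varphi_0+h$ finishes the proof. ∎

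### B.2 Smoothing

Our rungs are piecewise affine. The next lemma supplies the differentiability required by Definition 1.

**Lemma 1.** *Suppose the rungs are $G$-Lipschitz on $(\mathbb R^d,\|\cdot\|_\infty)$ and form a ladder on $\Omega$. Let $\mathcal X$ be convex with $\mathcal X+[-\eta,\eta]^d\subseteq\Omega$. Let $\xi,\xi'$ be independent, with the same $C^\infty$ density supported in $[-\eta,\eta]^d$. Then*

$$\widetilde\Psi(x,y)=\mathbb E\,\Psi(x+\xi,y+\xi')$$

*is a $C^\infty$ game on $\mathcal X$ that is $G$-Lipschitz in $\|\cdot\|_\infty$, and $|\widetilde\Psi-\Psi|\le2G\eta$. If two rungs agree on $x+[-\eta,\eta]^d$, then $\widetilde\Psi(x,\cdot)$ does not depend on the rungs between them.*

*Proof.* Convolution gives smoothness and preserves convexity and the Lipschitz bound. Exchanging $\xi$ and $\xi'$ gives skew-symmetry. The error bound holds because $\Psi$ is $G$-Lipschitz in each argument. The last claim is Proposition 2(2), applied at each point $x+\xi$. ∎

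## C Complete Proofs of Section 6

We use the notation of Section 6.1. Each form is $2$-Lipschitz in $\|\cdot\|_\infty$, and hence so is each rung of (4). The function $M$ is sublinear. Since the forms of a block sum to zero,

$$M(x)\ge\|x\|_\infty/2.\tag{6}$$

In particular, $W(y)=14$ implies $\|y\|_\infty\le26$.

### C.1 One Scale

After round $k$, one block remains. Let $\lambda$ be its first form. Define the point $\bar y$ by the following conditions.

* In the block selected in round $i$, we have $c_i(\bar y)=-22$, and the other two forms equal $11$.
* In the remaining block, we have $\lambda(\bar y)=12$, and the other two forms equal $-6$.

Let $Q=\{y:\|y-\bar y\|_\infty\le1/4\}$.

**Lemma 2.** *The construction (3) has the following properties.*

1. *$A_{i-1}\le A_i\le B_i\le B_{i-1}$ for $1\le i\le k$.*
2. *$A_i(x)=B_i(x)$ whenever $\|x-x_i\|_\infty\le1/(4k)$.*
3. *On $Q$ we have $W=14$, $A_i=-20$ and $B_i=\lambda+\tau_i$ for $0\le i\le k$.*
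4. *Whatever rungs are inserted between $A_k$ and $B_k$, we have $\Psi(x_i,y)\le-3$ for all $i\le k$ and $y\in Q$.*

*Proof.* The formula for $B_i$ in (3) also holds for $i=0$. Both $c_i+\tau_{i-1}$ and $M_{J_i}+\tau_i$ are at most $M_{J_{i-1}}+\tau_{i-1}$. This proves Part 1.

The function $c_i-M_{J_i}$ is $4$-Lipschitz and nonnegative at $x_i$. It is therefore at least $-1/k$ on the stated neighborhood. Since $\tau_{i-1}-\tau_i=1/k$, Part 2 follows.

On $Q$, we have $11.75\le\lambda\le12.25$, and every other form is at most $11.5$. Also $c_i+\tau_{i-1}\le-20.5$. Thus $M_{J_i}=\lambda$ for every $i$, and Part 3 follows.

Finally, $A_k(x_i)\ge c_i(x_i)\ge0$, while $A_k(y)=A_0(y)=-20$ for $y\in Q$. Proposition 2(3) gives $\Psi(x_i,y)\le-20+17=-3$. ∎

### C.2 Many Scales

Let $\sigma=2^{-9}$ and $\kappa=2^{-16}$.

**Lemma 3.** *For each $L\ge1$, an opponent can build, during $kL$ rounds, a ladder on $\mathbb R^{2k+2}$ from $W-34$ to $W$. Its rungs are $2$-Lipschitz in $\|\cdot\|_\infty$, and new rungs are inserted only into the current gap. Moreover:*

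1. *After round $i$, the rungs bounding the gap agree within $\ell_\infty$-distance $\sigma^{L-1}/(4k)$ of $x_i$.*
2. *For the final ladder, some $y$ with $W(y)=14$ satisfies $\Psi(x_i,y)\le-3\kappa^{2(L-1)}$ for all $i\le kL$.*

*Proof.* For $L=1$, use (4), Lemma 2 and $y=\bar y$. For $L>1$, play the first $k$ rounds as in (3) and continue as follows.

**Step 1: the additional rungs.** Define

$$C_1=A_k\vee(-\lambda/2-11),\qquad C_2=A_k\vee(-\lambda/2),\qquad C_3=C_2\vee(-1),\qquad C_4=C_2\vee0.$$

The function $-\lambda/2$ is the average of the other two forms in the remaining block. Both it and $0$ are therefore at most $M_{J_k}$. Since $\tau_k=0$,

$$A_k\le C_1\le C_2\le C_3\le C_4\le B_k.$$

Insert these four rungs. On $Q$ they equal $-\lambda/2-11$, $-\lambda/2$, $-1$ and $0$, respectively.

**Step 2: the inner ladder.** Write $x'=(x-\bar y)/\sigma$. Pass each later decision $x_i$, as $x_i'$, to the opponent for $L-1$. For each of its rungs $\varphi$, including its two end rungs, insert $C_3\vee\hat\varphi$ between $C_3$ and $C_4$ in the same order, where

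$$\hat\varphi(x)=\kappa\varphi(x')-1/2.$$

These functions are convex, ordered and $2$-Lipschitz. We check that they lie below $C_4$.

We have $M(-\bar y)=22$, so

$$\varphi(x')\le W(x')\le14+(M(x)+22)/\sigma.$$

Also $C_4\ge A_0\ge M-33$ and $C_4\ge0$. Since $\kappa/\sigma=1/128$,

$$\hat\varphi\le14\kappa+\frac{55+C_4}{128}-\frac12\le C_4.$$

The result is therefore a ladder. We take its gap to be the image of the inner gap.

If two inner rungs agree near $x_i'$, their images agree near $x_i$, on a neighborhood smaller by the factor $\sigma$. Together with Lemma 2(2), this proves Part 1.

**Step 3: cancellation on $Q$.** Let $\Psi'$ be the bifunction of the final inner ladder, and let $y'$ be the point supplied by induction. Put $y=\bar y+\sigma y'$. Since $26\sigma<1/4$, the point $y$ is interior to $Q$. In particular, $W(y)=14$.

Fix $x\in Q$ and let $\Delta=\lambda(y)-\lambda(x)$. By (2), $34\Psi(x,y)$ is the sum over the steps of the ladder of $\varphi_t(x)-\varphi_{t-1}(x)$ times $\bar\varphi_t(y)-\bar\varphi_t(x)$. For the steps below $C_3$ and above $C_4$, these factors are as follows.

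| Steps | Total increment at $x$ | $\bar\varphi_t(y)-\bar\varphi_t(x)$ |
|---|---|---|
| $A_0$ to $A_k$ | $0$ | $0$ |
| $A_k$ to $C_1$ | $9-\lambda(x)/2$ | $-\Delta/4$ |
| $C_1$ to $C_2$ | $11$ | $-\Delta/2$ |
| $C_2$ to $C_3$ | $\lambda(x)/2-1$ | $-\Delta/4$ |
| $C_4$ to $B_k$ | $\lambda(x)$ | $\Delta/2$ |
| $B_k$ to $B_0$ | $1$ | $\Delta$ |
| $B_0$ to $W$ | $13-\lambda(x)$ | $\Delta/2$ |

The first four rows contribute $-15\Delta/2$, and the last three contribute $15\Delta/2$. They cancel.

Every inner rung satisfies $\hat\varphi\ge-20\kappa-1/2>-1$, so $C_3\vee\hat\varphi=\hat\varphi$ on $Q$. The steps between inner rungs therefore contribute $34\kappa^2\Psi'(x',y')$.

Two steps remain, joining the inner ladder to $C_3$ and to $C_4$. Each contributes a nonnegative multiple of $W(y')-W(x')$. This difference is nonpositive, because $W(y')=14=\min W$. Consequently,

$$\Psi(x,y)\le\kappa^2\Psi'(x',y')\qquad\text{for all }x\in Q.\tag{7}$$

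**Step 4: points outside $Q$.** If $z$ is on the boundary of $Q$, then $\|z'\|_\infty=128$. By (6), $W(z')\ge65$. Proposition 2(3), applied to the bottom rung of the inner ladder, gives

$$\Psi'(z',y')\le14-65+17<-3.$$

By (7), $\Psi(z,y)\le-3\kappa^2$.

If $x\notin Q$, choose $\theta\in(0,1)$ so that $z=\theta x+(1-\theta)y$ is on the boundary of $Q$. Concavity of $\Psi(\cdot,y)$ and $\Psi(y,y)=0$ give

$$\Psi(x,y)\le\Psi(z,y)/\theta\le-3\kappa^2.\tag{8}$$

We can now verify Part 2. The first $k$ decisions are covered by Lemma 2(4). Later decisions in $Q$ are covered by (7) and induction. Later decisions outside $Q$ are covered by (8). ∎

### C.3 Regularity

**Lemma 4.** *For the ladder (4), the smoothed game $\widetilde\Psi$ of Lemma 1 is $\frac{12}{17}$-regular in the Euclidean norm.*

*Proof.* Consider points $x$ at which distinct affine pieces of the rungs take distinct values. This excludes only finitely many hyperplanes. Fix a direction $u$ and put $a_t=\langle\nabla\varphi_t(x),u\rangle$.

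We claim that the rung indices can be partitioned into intervals on which $a_t$ is constant, such that the squares of these constants, one per interval, sum to at most $12\|u\|^2$.

Call a collection of forms from distinct blocks a *family*. Every family satisfies $\sum_cc(u)^2\le2\|u\|^2$. Constant pieces contribute zero, so it suffices to cover the active forms by six families.

* Along $A_0,\dots,A_k$, the active piece is first that of $A_0$. Afterwards it changes only to a newly added form, shifted by a constant. This uses two families.
* The value $A_i(x)$ is nondecreasing in $i$, while $M_{J_i}(x)+\tau_i$ is decreasing. Hence $B_i$ follows $M_{J_i}+\tau_i$ on an initial range of indices and $A_i$ afterwards. On the initial range, the active form changes only when its block is removed, which uses one family. The later range uses two more.
* The top rung $W$ uses one family.

This proves the claim. It applies equally to $b_t=\langle\nabla\varphi_t(y),v\rangle$, for almost every $y$ and any direction $v$.

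By (5), the mixed derivative of $\Psi$ in the directions $u,v$ is

$$\frac1{34}\sum_t(a_t-a_{t-1})\frac{b_t+b_{t-1}}2.\tag{9}$$

Group the sum $\sum_t(a_t-a_{t-1})b_t$ according to the intervals $(t_{j-1},t_j]$ of the partition for $b$. It becomes $\sum_j(a_{t_j}-a_{t_{j-1}})b_{t_j}$.

A term vanishes if $t_{j-1}$ and $t_j$ lie in the same interval of the partition for $a$. Among the other terms, each interval of that partition contains $t_j$ at most once and $t_{j-1}$ at most once. By Cauchy–Schwarz, the sum has absolute value at most

$$2\sqrt{12}\,\|u\|\cdot\sqrt{12}\,\|v\|=24\|u\|\|v\|.$$

The same argument applies with $b_{t-1}$ in place of $b_t$. So (9) is at most $\frac{12}{17}\|u\|\|v\|$ in absolute value.

Finally, by (5) and the independence of $\xi$ and $\xi'$, the mixed derivative of $\widetilde\Psi$ at $(x,y)$ is the expectation of (9) at $(x+\xi,y+\xi')$. It obeys the same bound. ∎

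### C.4 Proof of Theorem 3

Pass each decision $x_i$ to the opponent of Lemma 3 as $26x_i$. Smooth the bifunction with radius $\eta=\kappa^{2(L-1)}/(4k)$, which is fixed in advance, and define

$$\Gamma(x,y)=\tfrac1{52}\widetilde\Psi(26x,26y).$$

Since $\eta\le\sigma^{L-1}/(4k)$, Lemmas 1 and 3(1) show that $\Gamma(x_i,\cdot)$ is determined in round $i$. The game $\Gamma$ is $C^\infty$ and $1$-Lipschitz in $\|\cdot\|_\infty$.

Smoothing changes values by at most $4\eta\le\kappa^{2(L-1)}$. The point $y$ of Lemma 3(2) has $\|y\|_\infty\le26$. Hence $y/26\in[-1,1]^{2k+2}$, and

$$\Gamma(x_i,y/26)\le-\tfrac2{52}\kappa^{2(L-1)}=-\tfrac1{26}2^{-32(L-1)}.$$

For $L=1$, Lemma 4 bounds the regularity constant by $\frac{26^2}{52}\cdot\frac{12}{17}<10$. ∎

## D Complete Proofs of Section 7

### D.1 Proof of Corollary 2

Let $k=\lfloor m/2\rfloor-1\ge m/5$, and drop one coordinate of $\pi$ if $m$ is odd. Set

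$$L=1+\Big\lfloor\tfrac1{32}\log_2\frac r{27\epsilon}\Big\rfloor.$$

Then $\log_2(r/\epsilon)\le32L+5\le37L$.

Use Theorem 3 to answer with the $1$-Lipschitz game $\Phi(x,y)=r\,\Gamma(\pi x/r,\pi y/r)$. Since $\pi(\mathcal X)$ contains the cube, each of the first $kL$ decisions has residual at least $\frac r{26}2^{-32(L-1)}>\epsilon$. An output produced after fewer than $kL$ rounds is one of these decisions. The learner therefore needs at least $kL\ge\frac m{185}\log_2(r/\epsilon)$ rounds. ∎

For the $\ell_p$ ball with $2\le p\le\infty$, selecting $m$ coordinates gives $r=m^{-1/p}$.

For $1\le p<2$, let $m$ be a power of two, let $H$ be an $m\times m$ Hadamard matrix, and apply $\pi=m^{1/p-1}H$ to the first $m$ coordinates. Its rows have dual norm one. Moreover,

$$\|\pi^{-1}z\|_p\le m^{1/p-1/2}\|\pi^{-1}z\|_2=\|z\|_2,$$

so $r=m^{-1/2}$ is admissible. Taking the largest admissible $m$ with $r\ge27\epsilon$ gives the bounds stated after the corollary.

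### D.2 Proof of Corollary 3

Use $m$, $\pi$ and $\Gamma$ as in Appendix A.2. Let $r=\min\{m^{-1/2},G/(52\alpha m)\}$, and answer with

$$\Phi(x,y)=\frac{Gr}2\,\Gamma(\pi x/r,\pi y/r)+\frac\alpha2\big(\|y\|^2-\|x\|^2\big).$$

This game is $G$-Lipschitz on $\mathbb B^d$, and its slices are $\alpha$-strongly convex. Theorem 3 gives a point $y$ with $\|y\|^2\le mr^2\le1$ such that, for all $n\le N+1$,

$$\Phi(x_n,y)\le-\frac{Gr}{52}+\frac{\alpha mr^2}2\le-\frac{Gr}{104}.$$

The claim follows from $m\le4N$. ∎

### D.3 Proof of Theorem 4

**The game.** Let $k=4N$, $\delta=1/(24k)$ and $q=48k$. Let $\mathcal P\subset\mathbb R^{k\times q}$ be the product of $k$ probability simplices. Draw $s_1,\dots,s_k$ independently and uniformly from $\{1,\dots,q\}$. Define $A_0=-1$, $B_0=-2\delta$, and

$$A_i(x)=A_{i-1}(x)\vee\big(-x^{(i,s_i)}-3i\delta\big),\qquad B_i(x)=A_i(x)\vee\big(-(3i+2)\delta\big).$$

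Let $\Omega$ be the set where all coordinates are at least $-\delta$. On $\Omega$ we have $-x^{(i,s_i)}-3i\delta\le-(3i-1)\delta$, and hence $B_i\le B_{i-1}$. Thus

$$A_0\le\dots\le A_k\le B_k\le\dots\le B_0$$

is a ladder on $\Omega$ of height $1-2\delta$. Its rungs are $1$-Lipschitz in $\|\cdot\|_\infty$. Lemma 1 with $\eta=\delta$ gives a game $\widetilde\Psi$ on $\mathcal P$.

**Blocked decisions.** Say that $x\in\mathcal P$ is *blocked at $i$* if $x^{(i,s_i)}\le\delta$. In that case $A_i=B_i$ within $\ell_\infty$-distance $\delta$ of $x$. The slice $\widetilde\Psi(x,\cdot)$ is then determined by $x$ and $s_1,\dots,s_i$.

Let $y$ be the vertex of $\mathcal P$ with $y^{(i,s_i)}=1$ for all $i$. Then $A_k(y)=A_0(y)=-1$. Every blocked $x$ has $A_k(x)\ge-(3k+1)\delta$. Proposition 2(3) and Lemma 1 give

$$\widetilde\Psi(x,y)\le-1+(3k+1)\delta+\frac{1-2\delta}2+2\delta\le-\frac14.\tag{10}$$

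**Progress of the learner.** Condition on the learner's internal randomness. Let $i_0=0$, and let $i_n$ be the first index greater than $i_{n-1}$ at which $x_n$ is blocked. Set $i_n=k+1$ if there is no such index.

By induction, $i_{n-1}$ is a stopping time for $s_1,s_2,\dots$. On the event $i_{n-1}\le k$, the decision $x_n$ is determined by $s_1,\dots,s_{i_{n-1}}$. Conditional on these values, the remaining symbols are independent and uniform.

At most $1/\delta=q/2$ coordinates in each simplex exceed $\delta$. Each later index therefore blocks $x_n$ independently with probability at least $1/2$. It follows that $\mathbb E[i_n-i_{n-1}]\le2$, and Markov's inequality gives

$$\Pr(i_N=k+1)\le\frac{2N}{k+1}<\frac12.$$

With probability at least $1/2$, all $N$ decisions are thus blocked and satisfy (10).

**Rescaling.** Take $\mathcal X=k^{-1/2}\mathcal P\subseteq\mathbb B^{kq}$ and

$$\Phi(x,y)=k^{-1/2}\,\widetilde\Psi(\sqrt k\,x,\sqrt k\,y).$$

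This game is $1$-Lipschitz, and $kq=768N^2$. The margin in (10) becomes $1/(8\sqrt N)$. Static regret is always nonnegative by (1), so its expectation is at least $\sqrt N/16$. ∎
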